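# On feedback reduction of exactly controllable systems with finitely many inputs to triangular form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exactly controllable linear systems in Hilbert space with $r<\infty$ admissible inputs whose input-to-state map is bounded below on some time interval. The last condition holds for neutral type systems with an injective input matrix, and for any system after an arbitrarily short input delay. We prove that, for every $T$ greater than the critical time, a feedback produces a Riesz basis of eigenvectors in which the vector moment problem is a triangular system of $r$ scalar problems, each solvable in time $T$. A diagonal form need not exist. The proof rests on a triangular Wiener–Hopf factorization of matrix functions which are bounded and holomorphic in a strip together with their inverses. We apply the result to incommensurate delays, to finite-time stabilization, and to the completion of Riesz sequences of vector exponentials.

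## 1. Introduction

Exact controllability of neutral type systems has been studied since the 1970s (see [15] and the references there). Consider the equation
$$\dot w(t)=\sum_{k=1}^m A_k\dot w(t-h_k)+Lw_t+Bu(t),\qquad 0<h_k\le 1, \tag{1}$$
where $w(t)\in\mathbb C^n$, $u(t)\in\mathbb C^r$, the state $w_t=w(t+\cdot)$ lies in $H^1(-1,0;\mathbb C^n)$, and $L$ is a bounded map from this space to $\mathbb C^n$.

For a single delay $h_1=1$, Rabah and Sklyar [15] showed that the critical time is the first controllability index of $(A_1,B)$. Rabah, Sklyar and Barkhayev [16] explained this by a change of control. A feedback puts $(A_1,B)$ into Frobenius form with simple spectrum. At high frequencies the vector moment problem then becomes a small perturbation of $r$ scalar problems, and the densest of these determines the critical time. They proposed to extend this approach to several delays. For incommensurate delays, however, there is no finite-dimensional pair to normalize.

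We show that such a reduction requires no delay structure at all. Consider
$$\dot x=\mathcal Ax+\mathcal Bu,\qquad u(t)\in\mathbb C^r, \tag{2}$$
where $\mathcal A$ generates a $C_0$-semigroup in a complex Hilbert space $X$. We assume that $\mathcal B$ is admissible: the map $\Phi_T:u\mapsto x(T)$, with $x(0)=0$, is bounded from $L^2(0,T;\mathbb C^r)$ to $X$. The system is *exactly controllable* if some $\Phi_T$ is onto. The infimum of such $T$ is the *critical time* $T_*$. We also use the condition
$$\|\Phi_hu\|\ge c\|u\|\quad\text{for all } u\in L^2(0,h;\mathbb C^r),\ \text{with some } h,c>0. \tag{3}$$
Equation (1) satisfies (3) with $h=1$ if $\operatorname{rank}B=r$. Any system satisfies (3) once its input is delayed by $h$ and the stored input is added to the state. This raises the critical time by $h$.

Two systems are *feedback equivalent* if $S\Phi_tu=\Phi_t'v$ for all $t$ and $u$, where $S$ is an isomorphism of the state spaces, the Laplace transforms satisfy $\hat v=F\hat u$, and $F,F^{-1}$ are bounded and holomorphic in a right half-plane. The change $v=u-P\dot w(t-1)$ of [16] is an example; see also Remark 2.5. Feedback equivalence preserves $T_*$ and (3).

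Let $D^+(\Lambda)$ and $D^-(\Lambda)$ be the upper and lower uniform densities of a set $\Lambda\subset\mathbb R$.

**Theorem 1.1.** *Let (2) be exactly controllable and satisfy (3). Let $0<a<h$ and $T>T_*$, and let $\sigma_1,\dots,\sigma_r$ be distinct real numbers. Then (2) is feedback equivalent to a system in $\ell^2$ of the form*
$$\dot x_{j,\xi}=(\sigma_j+i\xi)x_{j,\xi}+v_j+\sum_{k<j}\beta^k_{j,\xi}v_k,\qquad \xi\in\Lambda_j,\quad j=1,\dots,r, \tag{4}$$
*where the coefficients $\beta^k_{j,\xi}$ are bounded, each $\Lambda_j\subset\mathbb R$ is separated, and*
$$a<2\pi D^-(\Lambda_j)\le 2\pi D^+(\Lambda_j)<T. \tag{5}$$
*Conversely, a system equivalent to (4)–(5) is exactly controllable in time $T$ and satisfies (3) with $h=a$.*

Thus $T_*=2\pi\inf\max_jD^+(\Lambda_j)$, the infimum being taken over all reductions (4). Rescaling makes the coefficients $\beta$ arbitrarily small. They cannot always be removed, even for the systems of [16] (Section 8).

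**Corollary 1.2.** *Let (1) be exactly controllable, $\operatorname{rank}B=r$ and $T>T_*$. Then in (4) one can take $\Lambda_j=2\pi\mathbb Z/T_j$, with $n$ further points added to $\Lambda_1$, where $0<T_j<T$ and $T_1+\dots+T_r=n$.*

**Corollary 1.3.** *Let (2) be exactly controllable and satisfy (3). Suppose that some feedback makes the semigroup vanish in finite time. Then for every $T>T_*$, and for no $T<T_*$, some feedback makes it vanish at time $T$. The hypotheses hold for every difference equation*
$$w(t)=\sum_{k=1}^mA_kw(t-h_k)+Bu(t),\qquad 0<h_k\le1,\quad \operatorname{rank}B=r,$$
*which is exactly controllable in $L^2(-1,0;\mathbb C^n)$.*

**Corollary 1.4.** *Let $\{v_ke^{i\lambda_kt}\}$, with $\lambda_k\in\mathbb R$ and $v_k\in\mathbb C^r$, be a Riesz sequence in $L^2(0,T_0;\mathbb C^r)$. For every $T>T_0$ it is part of a Riesz basis of the same form in $L^2(0,T;\mathbb C^r)$.*

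Theorem 1.1 is an infinite-dimensional substitute for the Brunovský form [6]. For one input, canonical forms of hyperbolic systems go back to Russell [17], and Riesz bases for exactly controllable groups are studied in [12]. For vector exponentials with separated real frequencies, [3] places the critical time between $2\pi D^+/r$ and $2\pi D^+$; the general theory is developed in [2]. The case $r=1$ of Corollary 1.4 is due to Seip [18]. Controllability of difference equations with arbitrary delays is studied in [7]. Finite-time stabilization in optimal time is obtained in [9] for a class of hyperbolic systems controlled from one side.

In finite dimensions, controllability indices are Wiener–Hopf factorization indices [11]. We follow this link. The obstacle is that a diagonal factorization may fail to exist, as is known for almost periodic matrix functions [5]. We prove instead a triangular factorization which nearly preserves both extreme indices. The proof uses Beurling's weak limits [4], the real-valued dimension which appears in [8], and a uniform version of the fact that a globally generated bundle of rank at least two on a curve has a nowhere vanishing section [1].

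Section 2 reduces the problem to a factorization theorem. Section 3 constructs nonvanishing sections, and Section 4 treats one input. Section 5 develops the dimension count needed for several inputs, and Section 6 proves the factorization theorem. Section 7 deduces the results above. Section 8 contains the example.

## 2. Equivalent systems

We write $z=\xi+iy$ and $e_t(z)=e^{itz}$. The Hardy spaces of the upper and lower half-planes are $H^p_\pm$, and $P_\pm$ are the projections onto $H^2_\pm$. The space $PW_I\subset L^2(\mathbb R)$ consists of the functions $\int_Ie_t\,\phi(t)\,dt$, and $P_I$ is the projection onto it. The same notation serves for rows and columns.

We use standard Hardy space theory [14]. This includes Tolokonnikov's lemma: a column or row in $H^\infty$ whose norm is bounded away from zero in the half-plane can be completed to a matrix invertible in $H^\infty$.

**Definition 2.1.** A *symbol* is a square matrix function $G$ such that $G$ and $G^{-1}$ are bounded and holomorphic in some strip $|y|<\rho$. We write $G\sim N$ if $N=F_+GF_-$, where $F_\pm$ are symbols invertible in $H^\infty_\pm$. Working with columns, put
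$$\kappa^-(G)=\sup\{t:\ H^2_++e_{-t}GH^2_-=L^2\},$$
$$\kappa^+(G)=\inf\{t:\ H^2_+\text{ and }e_{-t}GH^2_-\text{ make a positive angle}\}.$$

These numbers are invariant under $\sim$. They satisfy $\kappa^-\le\kappa^+$ and $\kappa^\pm(e_sG)=\kappa^\pm(G)+s$. Taking annihilators for the form $\int f^Tg$ gives
$$\kappa^-(G)=-\kappa^+(G^\vee),\qquad G^\vee=(G^T)^{-1}.$$
They are finite, since uniform continuity of $G$ implies
$$\|P_{[t,\infty)}GP_-\|\to0\quad\text{as }t\to\infty. \tag{6}$$
An inner symbol has $\kappa^-\ge0$. If $G$ is block upper triangular with diagonal blocks $G_1,G_2$, the definitions give
$$\kappa^+(G_1)\le\kappa^+(G),\qquad \kappa^-(G_2)\ge\kappa^-(G). \tag{7}$$

**Theorem 2.2.** *Let $G$ be an $r\times r$ symbol with $a<\kappa^-(G)\le\kappa^+(G)<T$. Then $G$ is equivalent to an upper triangular symbol whose diagonal entries $g_j$ satisfy*
$$a<\kappa^-(g_j)\le\kappa^+(g_j)<T.$$
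*If $\kappa^-(\det G)=\kappa^+(\det G)$, then $g_2,\dots,g_r$ can be taken to be exponentials $e_{T_j}$.*

The proof occupies Sections 3–6. We first explain the connection with (2).

Replacing $\mathcal A$ by $\mathcal A-\alpha$ affects none of the notions of Section 1. So we assume that the semigroup is exponentially stable. Write inputs as rows, and for $u\in L^2(\mathbb R)$ put $\tilde u=\int u(t)e_{-t}\,dt$. Let $\Phi\tilde u$ be the state which $u$ produces at time $0$. The state at time $t$ is then $\Phi(e_t\tilde u)$. The map $\Phi$ vanishes on $H^2_-$, and $\Phi_T$ corresponds to its restriction to $PW_{[0,T]}$.

**Lemma 2.3.** *If (2) is exactly controllable, then $\ker\Phi=H^2_-\oplus H^2_+G$ for an inner $r\times r$ symbol $G$. Moreover $T_*=\kappa^+(G)$, and (3) implies $\kappa^-(G)\ge h$.*

**Proof.** The space $\ker\Phi\cap H^2_+$ is invariant under $e_t$, $t\ge0$. By the Beurling–Lax theorem it equals $H^2_+G$, where $G\in H^\infty_+$ has size $r'\times r$, $r'\le r$, and $GG^*=I$ on $\mathbb R$.

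Since $\Phi$ is onto and the semigroup is stable, there is $t$ such that $\operatorname{dist}(e_tf,H^2_+G)\le\|f\|/4$ for all $f\in H^2_+$. Take $f=v^*k$, where $v$ is a unit column and $k$ is the normalized reproducing kernel at $z$. Write $e_tf=gG+g_0$ with $\|g\|\le1$ and $\|g_0\|\le1/4$. Evaluating at $z$ and multiplying by $v$ gives
$$e^{-ty}\le|G(z)v|+1/4 .$$
Hence $r'=r$, and $G^{-1}$ is bounded in a strip $0<y<\rho$. The reflection $G(\bar z)^*=G(z)^{-1}$ makes $G$ a symbol.

The map $\Phi_t$ is onto exactly when $e_tH^2_-+H^2_+G=L^2$. It is bounded below exactly when these two spaces make a positive angle. Their annihilators are $e_{-t}H^2_-$ and $G^{-1}H^2_+$, which gives the last two assertions. ∎

Conversely, every symbol $N\in H^\infty_+$ defines a system $\Sigma_N$. Its state space is $H^2_+/H^2_+N$, its semigroup is multiplication by $e_t$, and its map $\Phi$ is $P_+$ followed by the quotient map.

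**Lemma 2.4.** *If $N\in H^\infty_+$ and $N\sim G$, then (2) is feedback equivalent to $\Sigma_N$.*

**Proof.** Let $N=F_+GF_-$. The map $\tilde u\mapsto\tilde uF_-$ takes $H^2_-\oplus H^2_+G$ onto $H^2_-\oplus H^2_+N$. So it induces an isomorphism $S$ of the state spaces. It commutes with every $e_t$, and therefore $S$ matches the states at all times. Take $F(\lambda)=F_-(-i\lambda)^T$. ∎

**Remark 2.5.** For exactly controllable systems satisfying (3), our equivalence is a state feedback in the sense of well-posed systems [19]. Indeed, suppose that $x(t)=0$ and that $u$ vanishes after $t$. Then the second system stays at zero, so $v$ vanishes after $t$ by (3). Hence the contribution of the past of $u$ to the future of $v$ is a function of $x(t)$. This function is continuous by the open mapping theorem.

## 3. Sections of a symbol

For $p=2,\infty$, the *sections* of $G$ are the columns in
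$$S^p(G)=H^p_+\cap GH^p_- .$$
For a section $f$ put $f_+=f$ and $f_-=G^{-1}f$. The identity $f_+=Gf_-$ continues $f_\pm$ to the Hardy space of the half-plane $\pm y>-\rho$. Thus $|f_\pm|\le C\|f\|_p$ on $\Pi_\pm=\{\pm y\ge-\rho/2\}$. In particular $S^2\subset S^\infty$, and bounded sets of sections are normal families.

For $\eta>0$ we use two auxiliary functions. The first is $p_\eta=((e_{\eta/2}-1)/z)^2\in S^2(e_\eta)$. The second is a real Schwartz function $\chi\in PW_{[-\eta,\eta]}$ with $\int\chi^2=1$. Put $\chi_s=\chi(\cdot-s)$.

The *hull* $\Omega$ of a finite list of functions, bounded and holomorphic in a strip, is the closure of their joint real translates under locally uniform convergence. It is a compact metric space with the translation flow $\tau_s$. We write $G_\omega$ for the limit of $G$ at $\omega\in\Omega$. Multiplication by $G_\omega^{\pm1}$, and its adjoint, are strongly continuous in $\omega$. Constant factors do not change spaces of sections, so a factor $e_t$ may be attached to a symbol without enlarging the hull.

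A set with multiplicities is *thin* if it lies in a horizontal strip and has boundedly many points in each unit disc. Let $\phi$ be bounded and holomorphic in $y>-\rho$ and bounded away from zero for large $y$. No limit of its translates vanishes identically. By Hurwitz's theorem, its zeros $a_k$ in $\Pi_+$ therefore form a thin set, and
$$|\phi(z)|\asymp\prod_k\min(1,|z-a_k|),\qquad y\ge-\rho/4. \tag{8}$$
The analogous statement holds in the lower half-plane.

**Lemma 3.1.** $\kappa^+(G)=\sup\{t:\ S^\infty(e_{-t}G_\omega)\ne0\text{ for some }\omega\in\Omega\}$.

**Proof.** A positive angle at $t$ means that $\|P_+e_tG^{-1}f\|\ge c\|f\|$ on $H^2_+$. This inequality passes to every $G_\omega$, so $S^2(e_{-t}G_\omega)=0$. Multiplication by $p_\eta$ shows that $S^\infty(e_{-t-\eta}G_\omega)=0$ for all $\eta>0$.

Conversely, suppose that the angle at $t$ is zero. We may take $t=0$. Choose $f_n\in H^2_+$ and $g_n\in H^2_-$ with $\|f_n\|=1$ and $\|f_n-Gg_n\|\le1/n$. By (6), $\|f_n(\cdot+i)\|\ge c>0$ for large $n$. Integration in $s$ shows that some $s=s_n$ satisfies
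$$\int\frac{|f_n|^2+n^2|f_n-Gg_n|^2}{1+(\xi-s)^2}\,d\xi\le C|f_n(s+i)|^2 .$$
Translate by $s_n$ and normalize so that $|f_n(i)|=1$. Along a subsequence, the translated symbols converge to some $G_\omega$, and $f_n/(z+i)$, $g_n/(z-i)$ converge weakly in $H^2_+$, $H^2_-$. The limits satisfy $f=G_\omega g$ and $|f(i)|=1$. Hence $0\ne p_\eta f\in S^2(e_\eta G_\omega)$ for every $\eta>0$. ∎

**Lemma 3.2.** *Let $\kappa^-(G)>0$.*

(a) *There is $\eta>0$ such that every column $\phi$, bounded and holomorphic in a strip around $\mathbb R$, equals $f-Gg$ with $f\in e_\eta H^\infty_+$ and $g\in e_{-\eta}H^\infty_-$. For every vector $v$ there is a bounded section $f$ with $f_\pm\to v$ uniformly as $y\to\pm\infty$.*

(b) *The spaces $S^2(G_\omega)$ are nonzero, and the projections onto them are strongly continuous in $\omega$.*

(c) *Let $Z_\pm\subset\Pi_\pm$ be thin, and let vectors $c^\pm_z$ be given. There are arbitrarily small $f\in S^\infty(G)$ such that $\inf_{z\in Z_\pm}|f_\pm(z)-c^\pm_z|>0$.*

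**Proof.** (a) Let $4\eta<\kappa^-(G)$. Write
$$\chi_s\phi=e_{2\eta}f_s-e_{-2\eta}Gg_s,$$
where $f_s\in H^2_+$ and $g_s\in H^2_-$ depend linearly and boundedly on the left side. This identity continues $f_s$ and $g_s$ across $\mathbb R$, so they are bounded uniformly in $s$. Multiply by $\chi_s$ and integrate in $s$ to obtain the decomposition. For $\phi=Gv-v$ it reads $v+f=G(v+g)$, which is the required section.

(b) The operator $W_\omega=P_+G_\omega^{-1}$ on $H^2_+$ has kernel $S^2(G_\omega)$. It is onto for $G$, and the inequality $W_\omega W_\omega^*\ge c>0$ passes to the hull. Hence $I-W_\omega^*(W_\omega W_\omega^*)^{-1}W_\omega$ is strongly continuous. The same argument shows that $H^2_++e_{-t}G_\omega H^2_-=L^2$ for small $t>0$. So the strictly larger space $G_\omega H^2_-$ meets $H^2_+$ nontrivially.

(c) Put $J=e_{-\eta}G$, where $0<\eta<\kappa^-(G)$. Each $S^2(J_\omega)$ contains a section which does not vanish at a prescribed point, since zeros can be divided out. By (b) and compactness, the norms of the evaluations $f\mapsto f_\pm(z)$ on $S^2(J)$, $z\in Z_\pm$, are bounded below. Multiplying by translates of $p_\eta$, we obtain sections $s_z$ of $G$ whose value at $z$ has norm one. In any fixed strip their values at $z'$ are $O((1+|\operatorname{Re}(z-z')|)^{-2})$.

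Split $Z_+\sqcup Z_-$ into finitely many classes, each so sparse that $\sum_{z'\ne z}|s_{z'}(z)|\le1/2$ within it. As in [10], we treat the classes one at a time. To the current section $f$ add $\varepsilon\sum\pm s_z$ over the class, choosing each sign so that $|f(z)-c_z\pm\varepsilon s_z(z)|\ge\varepsilon$. The discrepancy on this class becomes at least $\varepsilon/2$. At each step take $\varepsilon$ small enough to keep half of each earlier lower bound. ∎

Call a bounded section *unimodular* if $|f_\pm|\ge c>0$ for $\pm y\ge0$. Since $|f_+|\asymp|f_-|$ in the strip, such a bound extends to $\Pi_\pm$.

**Lemma 3.3.** *Let $r\ge2$ and $\kappa^-(G)>0$. Every $f\in S^\infty(G)$ with $f_\pm\to0$ uniformly as $y\to\pm\infty$ is a uniform limit of unimodular sections.*

**Proof.** Upper indices denote components. By Lemma 3.2(a), after a small change of $f$ we have $f_\pm\to\varepsilon(1,0,\dots,0)^T$. Let $0<\eta<\kappa^-(G)$, and take $g\in S^\infty(e_{-\eta}G)$ with $g_\pm\to(0,1,0,\dots,0)^T$.

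By Lemma 3.2(c), a small change of $g$ makes $|g_\pm|$ bounded below on the zeros of $f^1_\pm$. Then (8) and uniform continuity give $|f_\pm|+|g_\pm|\ge c>0$ for $\pm y\ge0$, and hence on $\Pi_\pm$.

The functions $d_\pm=f^1_\pm g^2_\pm-f^2_\pm g^1_\pm$ are bounded away from zero for large $|y|$, so their zero sets are thin. At each zero $z$, let $c_z$ minimize $|f(z)+\lambda g(z)|$ over $\lambda\in\mathbb C$. Lemma 3.2(c) gives a small $p\in S^\infty(e_\eta)$ with $|p_\pm|\le1/2$ and $|p(z)-c_z|\ge c'>0$ at these points. There
$$|f+pg|\ge\max\bigl(c'|g|,\ |f|-|g|/2\bigr),$$
which is bounded below. The same holds near these points by uniform continuity. Elsewhere $d_\pm$ is bounded below by (8), and $d_\pm$ is unchanged when $f$ is replaced by $f+pg$. Thus $f+pg$ is unimodular. ∎

## 4. The case of one-dimensional control

**Lemma 4.1.** *Let $g$ be a scalar symbol with $\kappa^-(g)>0$, and let $s>0$. Then $g$ is equivalent to a Blaschke product with simple zeros $\Lambda+is$, where $\Lambda\subset\mathbb R$ is separated.*

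**Proof.** Suppose that a scalar symbol $g_0$ has a bounded section $f$ with $|f_\pm|\ge c>0$ for large $|y|$. Its zeros $a_k$ form a thin set. We move them vertically, as is done for sine type functions [13].

Put $a_k'=\operatorname{Re}a_k+is$, and let $b$ be the Blaschke product with these zeros. We have
$$\frac{|z-a'_k|^2}{|z-a_k|^2}=1+O\Bigl(\frac{1+|y|}{|z-a_k|^2}\Bigr),$$
and similarly for the reciprocal. Hence $\prod|z-a'_k|/|z-a_k|$ converges to the modulus of a meromorphic function $Q$, and
$$|Q(z)|\asymp\prod_k\frac{\min(1,|z-a'_k|)}{\min(1,|z-a_k|)} .$$
By (8), the functions $f_+Q/b$ and $f_-Q$ are symbols invertible in $H^\infty_+$ and $H^\infty_-$, respectively. Therefore $g_0=f_+/f_-\sim b$.

Apply this first to $g_0=e_{-\eta}g$, with $\eta$ small and the section given by Lemma 3.2(a). We obtain $g\sim\theta:=e_\eta b$, with $\eta\le(\arg\theta)'\le C$ on $\mathbb R$. Apply it again to $\theta$ and its section $\theta-1$, whose zeros are real, simple and separated. ∎

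**Lemma 4.2.** *An upper triangular symbol whose diagonal entries satisfy $\kappa^-(g_j)>0$ is equivalent to an upper triangular symbol in $H^\infty_+$ with any prescribed inner diagonal entries $b_j\sim g_j$.*

**Proof.** Diagonal factors replace $g_j$ by $b_j$. By Lemma 3.2(a), adding an $H^\infty_-$ multiple of column $k$ to column $j>k$ puts the entry $(k,j)$ into $H^\infty_+$. The multiplier extends boundedly to a strip. Do this for $k=j-1,\dots,1$ in each column. ∎

**Corollary 4.3.** *If $\kappa^-(G)>0$, then $G$ is equivalent to an inner symbol whose determinant is a Blaschke product with a thin zero set on the line $y=1$.*

**Proof.** Suppose that $r\ge2$. For small $\eta$, Lemma 3.3 gives a unimodular section $f$ of $e_{-\eta}G$. Complete $f_\pm$, as first columns, to matrices $F_\pm$ which are boundedly invertible in the interior of $\Pi_\pm$. Then $F_+^{-1}GF_-$ is block upper triangular with first diagonal entry $e_\eta$. By (7) we can repeat this with the second block.

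Lemmas 4.1 and 4.2 now give $G\sim N\in H^\infty_+$, with $\det N$ of the required form. Write $N=O\Theta$, where $\Theta$ is inner and $O$ is invertible in $H^\infty_+$. By reflection $\Theta$ is a symbol, and hence so is $O$. ∎

This construction uses only the second inequality in (7), and it loses control of $\kappa^+$. To keep both bounds we need a dimension count.

## 5. Stationary families and their dimension

Let a probability space carry a measure-preserving flow. A measurable family of functions, closed subspaces of $L^2$, or operators is *stationary* if the flow acts on it by translation. For a stationary family of subspaces put
$$\dim V=2\pi\,\mathbb E\operatorname{tr}\bigl(1_{[0,1]}P_V1_{[0,1]}\bigr).$$
For a bounded stationary family of operators $M$,
$$\dim V=\dim(V\cap\ker M)+\dim\overline{MV}. \tag{9}$$
Indeed, let $U$ be the partial isometry in the polar decomposition of $MP_V$. Stationarity gives
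$$\mathbb E\|1_{[n,n+1]}U1_{[0,1]}\|_{HS}^2=\mathbb E\|1_{[0,1]}U1_{[-n,1-n]}\|_{HS}^2,$$
and summation over $n\in\mathbb Z$ proves (9).

If $V$ has a matrix reproducing kernel $k$, then $\dim V=2\pi\mathbb E\operatorname{tr}k(0,0)$. For inner $G$, the space $S^2(G)=H^2_+\ominus GH^2_+$ has $2\pi k(0,0)=-iG'(0)G(0)^*$. Hence, for an invariant probability measure on the hull,
$$\dim S^2(G)=\deg G:=\mathbb E\,(\arg\det G)'(0). \tag{10}$$
In particular $\dim PW_{[0,t]}=t$. We often omit $\omega$ from the notation.

**Lemma 5.1.** *Let $S^\infty(G_\omega)\ne0$ and $t>0$. There is an ergodic measure, carried by the limit points of $\tau_s\omega$ as $s\to+\infty$, for which $\dim S^2(e_tG)\ge t/4$.*

**Proof.** Let $f$ be a nonzero bounded section, $n$ a large integer, and $R=4n/t$. Let $W$ be spanned by those elements of the orthonormal sinc basis of $PW_{[-t/4,t/4]}$ whose nodes lie in $[R,3R]$. There are at least $tR/2\pi-1$ of them. For a unit vector $g_0\in W$ put
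$$g(\xi)=e_{t/2}(\xi)\,g_0(\xi)\left(\frac{\sin(\xi/R-2)}{\xi/R-2}\right)^n .$$
Then $g\in PW_{[0,t]}$ and $gf\in S^2(e_tG_\omega)$.

The last factor is at least $(4/5)^n$ on $[R,3R]$, and its modulus is at most $2^{-n}$ outside $[0,4R]$. So the norm of $gf$ outside $[0,4R]$ is $O(2^{-n})$. Also
$$M:=\max|g|\ge cR^{-1/2}(4/5)^n,$$
and the maximum is attained at some $\xi_0\in[0,4R]$.

Bernstein's inequality gives $|g(\xi_0+i/(2t))|\ge M/2$. By the Poisson inequality,
$$\int\frac{\log(M/|g|)}{1+(\xi-\xi_0)^2}\,d\xi\le C .$$
Fix $0<\gamma<1$. For large $R$, the mean of $\log(M/|g|)$ over $|\xi-\xi_0|\le\gamma R$ is thus at most $C\gamma R$. The mean of $\log^-|f|$ over the same interval is $o(R)$, because $\int\log^-|f|\,(1+\xi^2)^{-1}d\xi<\infty$. If $\gamma$ is small and $n$ is large, Jensen's inequality gives
$$\|gf\|\ge Me^{-C\gamma R-o(R)}\ge(2/3)^n,$$
uniformly in $g_0$.

So all the functions $gf$ have a fraction $1-o(1)$ of their mass in $[0,4R]$. The kernel of $S^2(e_tG_\omega)$ therefore satisfies
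$$\frac{2\pi}{4R}\int_0^{4R}\operatorname{tr}k(\xi,\xi)\,d\xi\ge\frac t4-o(1).$$
The function $\operatorname{tr}k(0,0)=\sum_j\max_{\|f\|\le1}|f^j(0)|^2$ is bounded and upper semicontinuous on $\Omega$, by normality. Take a weak limit of the orbit averages, and then a suitable ergodic component. ∎

**Lemma 5.2.** *Let $\theta_1,\theta_2$ be scalar inner symbols with $\deg\theta_1>\deg\theta_2$ for an ergodic measure. Then almost surely $S^2(\theta_1/\theta_2)\ne0$ and $S^2(\theta_2/\theta_1)=0$. Consequently, for a scalar inner symbol $\theta$, the numbers $\kappa^+(\theta)$ and $\kappa^-(\theta)$ are the supremum and infimum of $\deg\theta$ over the ergodic measures.*

**Proof.** The orthogonal projection from $S^2(\theta_1)$ to $S^2(\theta_2)$ has kernel $\theta_2S^2(\theta_1/\theta_2)$. This kernel has positive dimension by (9) and (10). The product of $L^2$ sections of $\theta_1/\theta_2$ and $\theta_2/\theta_1$ lies in $H^1_+\cap H^1_-=0$. This proves the first assertion. Apply it to $\theta$ and $e_t$, and use Lemmas 3.1 and 5.1, to obtain the second. ∎

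Let $b$ be a Blaschke product with a thin zero set $\Lambda+is$. The increment of $\arg b$ over an interval $I$ is $2\pi\#(\Lambda\cap I)+o(|I|)$, uniformly in $I$. Hence we recover Beurling's formulas
$$\kappa^\pm(b)=2\pi D^\pm(\Lambda). \tag{11}$$

The *rank* of a space of sections is the dimension of its span over the meromorphic functions. For an ergodic measure it is almost surely constant.

**Lemma 5.3.** *Fix an ergodic measure and $\eta>0$. After an extension of the probability space the following hold, with all sections bounded by a nonrandom constant.*

(a) *If $S^2(J)\ne0$ almost surely, there is a stationary $q\in S^\infty(e_\eta J)$ which is almost surely nonzero.*

(b) *Let $G$ be inner with $\kappa^-(G)>3\eta$. There are numbers $t_1\ge\dots\ge t_r>0$ and stationary sections $u_j\in S^\infty(e_{-t_j}G)$ such that*
$$\det(u_1,\dots,u_r)\not\equiv0\ \text{almost surely},\qquad \sum t_j\ge\deg G-2r\eta .$$

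**Proof.** (a) Let $s$ be uniform on $[0,1)$ and let $c_n$, $n\in\mathbb Z$, be uniform in the unit ball, all independent of each other and of $\omega$. With $k$ the kernel of $S^2(J)$, put
$$q=\sum_np_\eta(\cdot-n-s)\,k(\cdot,n+s)c_n .$$
This is a bounded stationary section of $e_\eta J$.

Fix $\omega$ and a subspace $W$ over the meromorphic functions which does not contain $S^2(J)$. We claim that $q\notin W$ almost surely. All columns of $k(\cdot,s)$ lie in $W$ only when $s$ is a common zero of the nonzero space $S^2(J)\ominus(S^2(J)\cap W)$. Such $s$ form a discrete set. For any other $s$, and fixed $c_n$ with $n\ne0$, the condition $q\in W$ confines $c_0$ to a proper affine subspace. This proves the claim, and $W=0$ gives (a).

(b) Let $V_n=e_{n\eta}S^2(e_{-n\eta}G)\subset S^2(G)$, $n\ge0$, and let $r_n$ be its rank. Then $r_n=0$ for large $n$, and $r_2=r$ by Lemma 3.2(a). By (9),
$$d_n:=\dim V_n-\dim V_{n+1}=\dim\overline{P_{[n\eta,(n+1)\eta]}V_n}.$$
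Let $Y$ be the closure of $\sum_{0\le l<N}e_{l\eta}V_n$. Apply (9) successively to the spaces $Y\cap e_{(n+l)\eta}H^2_+$ and the projections $P_{[(n+l)\eta,(n+l+1)\eta]}$. This gives $\dim Y\ge Nd_n$.

On the other hand, $Y\subset S^2(e_{N\eta}G)$. So its kernel satisfies $2\pi k(0,0)\le(N\eta+C)I$, and $k(0,0)$ has rank at most $r_n$. Hence $Nd_n\le r_n(N\eta+C)$. Letting $N\to\infty$ and summing over $n$, we get
$$\deg G\le\eta\sum_{n\ge0}r_n=\eta\sum_{j=1}^r(n_j+1),\qquad n_j=\max\{n:r_n\ge j\}.$$
Put $t_j=(n_j-1)\eta$. Construct $u_j$ as in (a) from $J=e_{-n_j\eta}G$, with new independent variables for each $j$. By the claim, $u_j$ almost surely lies outside the span of $u_1,\dots,u_{j-1}$. ∎

## 6. The multivariable case

Let $r\ge2$, and let $G$ be an inner symbol as in Corollary 4.3, with $\kappa^-(G)>0$. Put $\theta=\det G$ and $\kappa=\kappa^+(G)$, and fix $\delta>0$. We first choose the last diagonal entry.

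**Lemma 6.1.** *There is a scalar inner symbol $b$ such that*
$$\kappa^+(b)\le\kappa+2\delta,\qquad \kappa^+(G/b)<0,\qquad \deg b\le\deg G+\delta,$$
*the last for every ergodic measure on the hull of $(G,b)$. If $\kappa^-(\theta)=\kappa^+(\theta)$, one can take $b=e_{\kappa+\delta}$.*

**Proof.** Over each interval $[kR,(k+1)R)$ choose either the zeros of $\theta$ or the points of $2\pi\mathbb Z/\kappa+i$, whichever are fewer. Let $b_R$ be $e_\delta$ times the Blaschke product with the chosen zeros. The third inequality holds for $b_R$, and by (11) so does the first when $R$ is large.

Suppose that the second fails along a sequence $R\to\infty$. By Lemma 3.1, some limit of translates of $e_{\delta/4}G/b_R$ has a section with supremum norm one and norm at least $1/2$ at the origin. Let $R\to\infty$ along a subsequence. We obtain a pair $(G_\infty,b_\infty)$, with $G_\infty$ in the hull of $G$, such that $S^\infty(e_{\delta/4}G_\infty/b_\infty)\ne0$.

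Over some right half-line, the zeros of $b_\infty$ coincide with those of $\det G_\infty$ or with a translate of the lattice. Lemma 5.1 therefore gives a further limit $(G_0,b_0)$ such that $S^2(e_{\delta/2}G_0/b_0)\ne0$ and one of two cases holds.

- Up to a constant, $b_0=e_\delta\det G_0$. Then a section satisfies $f_-=e_{\delta/2}\operatorname{adj}(G_0)f_+\in H^2_-\cap H^2_+$, so it is zero.
- Up to a constant and a translation, $b_0=e_\delta(e_\kappa-e^{-\kappa})/(1-e^{-\kappa}e_\kappa)\sim e_{\kappa+\delta}$. Then $\kappa^+(G)\ge\kappa+\delta/2$ by Lemma 3.1.

Both cases are contradictory, so $b=b_R$ works for large $R$.

For the last assertion, multiplication by $\operatorname{adj}G_\omega$ takes sections of $e_{-t}G_\omega$ to columns of sections of $e_{-t}\theta_\omega$. So $\kappa\le\kappa^+(\theta)$. By Lemma 5.2 and the hypothesis, $\kappa^+(\theta)=\deg G$ for every ergodic measure. ∎

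Let $\Omega$ be the hull of $(G,b)$, and put $E=bG^\vee$. Then $\gamma:=\kappa^-(E)>0$. We write sections of $E$ as rows. Thus $\ell\in S^\infty(E)$ means that $\ell\in H^\infty_+$ and $\ell G\in bH^\infty_-$. Such a row maps $S^2(G)$ into $S^2(b)$. We seek $\ell$ for which the cokernel
$$\mathcal C=S^2(b)\ominus\ell S^2(G)$$
has small dimension for every invariant measure.

To measure the cokernel, let $Q=P_+-GP_+G^*$ be the projection onto $S^2(G)$, and let $k_b$ be the reproducing kernel of $S^2(b)$ at $0$. Put
$$\psi_\varepsilon(G,b,\ell)=2\pi\bigl\langle\varepsilon(\varepsilon+\ell Q\ell^*)^{-1}k_b,\ k_b\bigr\rangle .$$
This function is continuous in $(G,b)\in\Omega$ and in $\ell$, under bounded locally uniform convergence. Indeed, the operators converge strongly and $k_b$ converges in norm. It is bounded by a constant $C_0$ independent of $\varepsilon$ and $\ell$. As $\varepsilon\downarrow0$ it decreases to $\psi_0=2\pi\|P_{\mathcal C}k_b\|^2$. For stationary $\ell$ we have $\mathbb E\psi_0=\dim\mathcal C$.

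Fix $\eta>0$ with $3\eta<\kappa^-(G)$ and $(2r+8)\eta<\min(\delta,\gamma)$. Put
$$S^p_s(E)=e_sH^p_+\cap e_{-s}EH^p_- .$$

**Lemma 6.2.** *For every ergodic measure on $\Omega$ there is, on an extension, a stationary $\ell\in S^\infty_{3\eta}(E)$ with $\|\ell\|_\infty\le1$ and $\dim\mathcal C<2\delta$.*

**Proof.** Take $t_j$ and $u_j$ from Lemma 5.3(b). Put $U=(u_1,\dots,u_r)$, $t=\sum t_j$ and $l=\deg b$.

We claim that $t_1\le l-\gamma$. Otherwise Lemma 5.2 gives a nonzero section of $e_{t_1+\gamma'}/b$ for some $0<\gamma'<\gamma$. Its product with $u_1$ is a nonzero section of $e_{\gamma'}G/b$, which contradicts $\kappa^+(G/b)=-\gamma$.

Consequently $m:=\min(t,\ l-(2r+8)\eta)$ satisfies $t_1\le m\le t$. We can therefore choose $c_j\in[0,m-t_j]$ so that the intervals $[c_j,c_j+t_j]$ cover $[0,m]$. Moreover $l+t-m-\deg G\ge8\eta$. Lemmas 5.2 and 5.3(a) give a nonzero stationary section
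$$q\in S^\infty(e_{t-m-6\eta}\,b/\theta).$$

Let $a_j\in H^\infty_+$ be row $j$ of $\operatorname{adj}U$. We have $U=GU_-\operatorname{diag}(e_{-t_j})$ with $U_-\in H^\infty_-$. Hence $a_jG\in\theta e_{t_j-t}H^\infty_-$. Put
$$\ell=q\sum_j\zeta_j\,e_{c_j+3\eta}\,a_j,$$
where the $\zeta_j$ are independent and uniform on the unit circle. These phases make $\ell$ stationary. By construction $\ell\in e_{3\eta}H^\infty_+$ and $\ell G\in e_{-3\eta}bH^\infty_-$.

Finally, $u_jPW_{[0,t_j]}\subset S^2(G)$ and $\ell u_j=\zeta_je_{c_j+3\eta}\,q\det U$. Therefore
$$\ell S^2(G)\supset q\det U\cdot PW_{[3\eta,\,m+3\eta]} .$$
Multiplication by $q\det U$ is injective. By (9) and Lemma 6.1,
$$\dim\mathcal C\le l-m\le\max\bigl(\delta+2r\eta,\ (2r+8)\eta\bigr)<2\delta .$$
It remains to multiply $\ell$ by a small constant. ∎

Next we glue these random rows into one row for the original pair $(G,b)$.

**Lemma 6.3.** *There are $\ell\in S^\infty_\eta(E)$ and $\varepsilon,R_1>0$ such that the mean of $\psi_\varepsilon(\tau_s(G,b,\ell))$ over each interval $kR_1\le s\le(k+1)R_1$, $k\in\mathbb Z$, is at most $3\delta$.*

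**Proof.** Let $P_\omega$ be the projection onto $S^2_{2\eta}(E_\omega)$. It is strongly continuous by Lemma 3.2(b). Let $\mathcal U$ be the unit ball of $L^\infty$ with the weak-$*$ topology, and put
$$\mathcal R_\omega\varphi=\int\chi_s\,P_\omega(\chi_s\varphi)\,ds,\qquad\varphi\in\mathcal U .$$
This map is equivariant under translations, takes $\mathcal U$ to a bounded subset of $S^\infty_\eta(E_\omega)$, and fixes the elements of $S^\infty_{3\eta}(E_\omega)$. By normality and dominated convergence, it is continuous from $\Omega\times\mathcal U$ to the topology of locally uniform convergence. Thus $\psi_\varepsilon$ becomes a continuous function on the compact space $\Omega\times\mathcal U$.

For $\varepsilon>0$, $R\ge1$ and $\varphi\in\mathcal U$, let $O(\varepsilon,R,\varphi)$ be the set of $\omega$ such that
$$\frac1R\int_0^R\psi_\varepsilon(\tau_s\omega,\tau_s\varphi')\,ds<2\delta
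\quad\text{for all }\varphi'\in\mathcal U\text{ equal to }\varphi\text{ on }[0,R].$$
These sets are open. Let $O$ be their union.

We claim that $\mu(O)=1$ for every ergodic $\mu$. By Lemma 6.2 and ergodic decomposition, there is an ergodic measure on $\Omega\times\mathcal U$ with marginal $\mu$ and with $\mathbb E\psi_\varepsilon<2\delta$ for some $\varepsilon$. Birkhoff's theorem gives the displayed inequality for almost every $(\omega,\varphi)$, for $\varphi'=\varphi$ and large $R$, with a fixed margin. By uniform continuity, changing $\varphi$ outside $[0,R]$ changes the mean by $o(1)$ as $R\to\infty$. The claim follows.

So $\Omega\setminus O$ is null for all invariant measures. These measures form a compact set. Hence a sufficiently small closed neighborhood of $\Omega\setminus O$ has measure less than $\delta/(4C_0)$ for all of them. It follows that there is a compact $K\subset O$ such that every sufficiently long orbit segment spends a fraction at most $\delta/(2C_0)$ of its time outside $K$.

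Cover $K$ by finitely many sets $O(\varepsilon_j,R^{(j)},\varphi_j)$. Put $\varepsilon=\min\varepsilon_j$, and take $R_1$ large, with $R_1\ge2C_0\max R^{(j)}/\delta$. Define $\varphi$ on $[kR_1,(k+1)R_1]$ from left to right, as follows. Advance to the first $s$ with $\tau_s(G,b)\in K$, and choose a set of the cover containing this point. Put $\varphi=\varphi_j(\cdot-s)$ on $[s,s+R^{(j)}]$, and continue from $s+R^{(j)}$. Stop when the next block would leave the interval. Put $\varphi=0$ off the blocks.

The mean of $\psi_\varepsilon$ on each block is less than $2\delta$. The uncovered part has relative length at most $\delta/C_0$. So $\ell=\mathcal R\varphi$ has the required property. ∎

**Lemma 6.4.** *We have $G\sim\begin{pmatrix}G_1&c\\0&b\end{pmatrix}$, where $\kappa^+(G_1)\le\kappa$ and $\kappa^-(G_1)\ge-16\delta$.*

**Proof.** Apply Lemma 3.3 to $E$ and the row from Lemma 6.3. For fixed $\varepsilon$, a uniformly small change of $\ell$ changes $\psi_\varepsilon$ uniformly little. So we obtain a unimodular $\ell$ for which all the means are at most $4\delta$.

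We have $\ell_+G=b\ell_-$. Complete $\ell_\pm$, as last rows, to matrices $F_\pm$ which are boundedly invertible in the interior of $\Pi_\pm$. Then $N=F_+GF_-^{-1}$ has the stated block form, and $\kappa^+(G_1)\le\kappa$ by (7). For every invariant measure on the hull of $(G,b,F_+,F_-)$,
$$\dim\mathcal C\le\mathbb E\psi_\varepsilon\le4\delta .$$

We show that $\dim S^2(G_1^\vee)\le\dim\mathcal C$. A section of $G_1^\vee$ is a row $p\in H^2_+$ with $pG_1\in H^2_-$. Decompose
$$pc=h_-+\phi+bh_+,\qquad h_\pm\in H^2_\pm,\quad\phi\in S^2(b).$$
Then $(p,-h_+)N=(pG_1,\ h_-+\phi)$. Let $f\in S^2(G)$. Then $F_+f=NF_-f_-$, and the last component of $F_-f_-$ is $\bar b\,\ell f$. Hence
$$0=\int(p,-h_+)F_+f=\int(pG_1,\ h_-+\phi)F_-f_-=\int\phi\,\bar b\,\ell f .$$
Thus $b\bar\phi\in\mathcal C$. If $\phi=0$, then $(p,-h_+)F_+G$ lies in $H^2_+\cap H^2_-$, so $p=0$. The stationary map $p\mapsto\phi$ is therefore injective. The conjugation $\phi\mapsto b\bar\phi$ preserves dimension, and (9) gives the inequality.

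Now let $0<t<\kappa^+(G_1^\vee)$. Lemmas 3.1 and 5.1 give a measure for which $\dim S^2(G_1^\vee)\ge t/4$. Hence $t\le16\delta$. ∎

**Proof of Theorem 2.2.** We use induction on $r$, the case $r=1$ being trivial. Choose $a<a'<\kappa^-(G)$. Replace $e_{-a'}G$ by the inner symbol of Corollary 4.3, apply Lemma 6.4, and multiply by $e_{a'}$. For small $\delta$, both diagonal blocks $e_{a'}G_1$ and $e_{a'}b$ satisfy $a<\kappa^-\le\kappa^+<T$. Apply the induction hypothesis to the first block.

If $\kappa^-(\det G)=\kappa^+(\det G)$, take $b$ to be an exponential, as Lemma 6.1 permits. The determinant of $G_1$ then has the same property. ∎

## 7. Riesz basis and the moment problem

**Proof of Theorem 1.1.** Choose the shift $\alpha$ of Section 2 so that $s_j=\alpha-\sigma_j>0$. By Lemma 2.3, Theorem 2.2 applies to the symbol $G$ of the system. By Lemmas 4.1 and 4.2, $G$ is equivalent to an upper triangular $N\in H^\infty_+$ whose diagonal entries $b_j$ are Blaschke products with separated simple zeros $\Lambda_j+is_j$. Formula (11) gives (5). By Lemma 2.4 it remains to identify $\Sigma_N$.

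Let $z\in\Lambda_j+is_j$. The numbers $|b_k(z)|$, $k\ne j$, are bounded below, because the $s_k$ are distinct. So $\ker N(z)$ is spanned by a vector
$$v_z=(\beta^1_z,\dots,\beta^{j-1}_z,1,0,\dots,0)^T$$
with uniformly bounded entries. The map $\tilde u\mapsto(\tilde u(z)v_z)_z$ is bounded from $H^2_+$ to $\ell^2$. It is onto, since it is triangular and each $\Lambda_j+is_j$ is an interpolating sequence.

Its kernel contains $H^2_+N$. Conversely, the columns of $\operatorname{adj}N(z)$ are multiples of $v_z$. So if $\tilde u$ lies in the kernel, then $\tilde u\operatorname{adj}N$ is divisible by $\det N$, and $\tilde u\in H^2_+N$.

Thus the numbers
$$x_z=\tilde u(z)v_z=\int_{-\infty}^0e^{-izt}u(t)v_z\,dt$$
are $\ell^2$ coordinates on the state space of $\Sigma_N$. They satisfy $\dot x_z=izx_z+uv_z$. Undoing the shift gives (4).

For the converse, recall Beurling's theorems [4]. For separated $\Lambda$, the family $\{e^{i\xi t}\}_{\xi\in\Lambda}$ is a Riesz sequence in $L^2(0,T)$ if $T>2\pi D^+(\Lambda)$, and a frame in $L^2(0,a)$ if $a<2\pi D^-(\Lambda)$. The operator $\Phi_t$ of (4) is triangular with bounded entries. Its diagonal entries are onto for $t=T$ and bounded below for $t=a$. Hence so is $\Phi_t$. ∎

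For the corollaries we need to compute $\det G$.

**Lemma 7.1.** *Let two exactly controllable systems have the same semigroup and symbols $G_1,G_2\in H^\infty_+$. Then $\det G_1/\det G_2$ is invertible in $H^\infty_+$.*

**Proof.** By the commutant lifting theorem there is $C\in H^\infty_+$ with $\Phi^{(2)}\tilde u=\Phi^{(1)}(\tilde uC)$ on $H^2_+$. For the system which uses both inputs, the kernel in $H^2_+$ is therefore
$$H^2_+\begin{pmatrix}G_1&0\\-C&I\end{pmatrix}.$$
Exchanging the two systems gives a second matrix with the same row space. The two matrices differ by a factor invertible in $H^\infty_+$. Take determinants. ∎

**Proof of Corollary 1.2.** Let $\Delta(\lambda)$ be the characteristic matrix of (1). Then $\Delta(\lambda)/\lambda\to I$ uniformly as $\operatorname{Re}\lambda\to\infty$. With $B=I$ the system is exactly controllable. A past trajectory ends at the zero state exactly when its transform lies in $e_1(z+i)^{-1}H^2_+$. So, for large $\alpha$, this system has the symbol
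$$\frac{e_1\,\Delta(\alpha+iz)^T}{z+i}\ \sim\ e_1\,\frac{z-i\alpha}{z+i}\,I .$$
By Lemma 7.1, $\det G\sim e_n\beta$, where $\beta$ is any Blaschke product of degree $n$. In particular $\kappa^\pm(\det G)=n$.

Theorem 2.2 now gives $g_j=e_{T_j}$ for $j\ge2$, and hence $g_1\sim e_{T_1}\beta$ with $\sum T_j=n$. The symbol $e_{T_j}$ is equivalent to the Blaschke product with zeros $2\pi\mathbb Z/T_j+is_j$. Place the zeros of $\beta$ at $n$ other distinct points of the line $y=s_1$, and conclude as in Theorem 1.1. ∎

**Proof of Corollary 1.3.** If the semigroup of an exactly controllable system vanishes at time $T$, then $\Phi_T$ is onto, so $T\ge T_*$. In this case $e_TG^{-1}\in H^\infty_+$, so $\det G$ is a constant times an exponential. For the difference equation, the symbol for $B=I$ is equivalent to $e_1I$, so $\det G\sim e_n$ by Lemma 7.1. Condition (3) holds for it with $h=1$. It therefore suffices to treat a system with $\kappa^-(G)>0$ and $\det G\sim e_d$.

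By Theorem 2.2, $G$ is equivalent to an upper triangular symbol $N$ with diagonal $D=\operatorname{diag}(e_{T_j})$, where $0<T_j<T$. Choose $\eta>0$ with $\eta<\min T_j$ and $\max T_j+r\eta<T$. Column operations as in Lemma 4.2, with Lemma 3.2(a) applied to $e_\eta$, put each entry $(k,j)$, $k<j$, into $e_{T_k-\eta}H^\infty_+$.

Thus $N=D(I+Z)$, where $Z\in e_{-\eta}H^\infty_+$ is strictly upper triangular. Both $N$ and $e_TN^{-1}$ lie in $H^\infty_+$. So the semigroup of $\Sigma_N$ vanishes at time $T$, and Lemma 2.4 applies. ∎

**Proof of Corollary 1.4.** The system $\dot x_k=(i\lambda_k-1)x_k+uv_k$ is exactly controllable in time $T_0$. Let $G$ be its symbol. The points $\lambda_k+i$ form a thin set, by the Bessel inequality. The Blaschke product $\beta$ with these zeros satisfies $\beta G^{-1}\in H^\infty_+$. So $G^{-1}$ is bounded at any fixed distance from these points.

By Theorem 2.2, $G=F_+NF_-$, where $N$ is triangular and $\kappa^+(g_j)<T$. By Lemma 4.1, $e_T/g_j$ is equivalent to a Blaschke product $b_j$ with separated zeros on $y=1$. The Toeplitz operators with symbols $e_T/(b_jg_j)$ are then invertible.

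A small uniform displacement of the zeros along the line changes $b_j$ uniformly little on $\mathbb R$, up to a constant factor. So we can keep this invertibility while moving the zeros of all the $b_j$ to a positive distance from $\{\lambda_k+i\}$. Put
$$\widehat G=\operatorname{diag}(b_j)F_+^{-1}G=\operatorname{diag}(b_j)NF_- .$$
By triangularity, $L^2$ is the direct sum of $H^2_+$ and $e_{-T}\widehat GH^2_-$. By duality, $H^2_+$ is the direct sum of $PW_{[0,T]}$ and $H^2_+\widehat G$.

For each zero $z$ of $b_j$, let $v_z$ be column $j$ of $G(z)^{-1}F_+(z)$. These vectors are uniformly bounded. If $\tilde u=fF_+^{-1}G$, then $\tilde u(z)v_z=f^j(z)$. Hence the old and new moments together map $H^2_+$ boundedly onto $\ell^2$, with kernel $H^2_+\widehat G$. Their restriction to $PW_{[0,T]}$ is an isomorphism. This is the Riesz basis property of the enlarged family, up to the common weight $e^{-t}$. ∎

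## 8. Example

Consider the system with one neutral delay
$$\dot w_1=u_1,\qquad \dot w_2=u_2,\qquad \dot w_3(t)=\dot w_2(t-1)+w_1(t-\tfrac12).$$
It satisfies the criterion of [15, 16]: $\operatorname{rank}(\Delta(\lambda),B)=3$ for all $\lambda$, and $(A_1,B)$ is controllable with first index $2$. So it is exactly controllable with $T_*=2$. For every $T>2$, Corollary 1.2 gives a triangular form with $T_1+T_2=3$ and $T_1,T_2<T$. We show that no feedback splits it into two nonzero systems with separate inputs.

Such a splitting would give a bounded projection $P\ne0,I$ of the state space which maps trajectories to trajectories. Put $\zeta=e^{-\lambda/2}$. The trajectories of the form $e^{\lambda t}x_0$ are those with $x_0(s)=e^{\lambda s}c$, where
$$c=\bigl(\lambda(p-\zeta q),\ q,\ \zeta p\bigr),\qquad p,q\in\mathbb C .$$
So $P$ acts on $(p,q)$ by an entire matrix function $Q(\lambda)$, and it increases $|c|$ by a factor at most $\|P\|$. For $|\lambda|\ge1$,
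$$C^{-1}(1+|\zeta|)(|p|+|q|)\le|c|\le C|\lambda|(1+|\zeta|)(|p|+|q|).$$
Hence $Q$ is a polynomial.

Take $\lambda$ imaginary and $(p,q)=(\zeta,1)$, so that $|c|=\sqrt2$. The first component of the image is
$$\lambda\bigl(Q_{12}+(Q_{11}-Q_{22})\zeta-Q_{21}\zeta^2\bigr),$$
and it must be bounded. This forces $Q$ to be scalar. Since $Q^2=Q$, we have $Q\equiv0$ or $Q\equiv I$. The states $x_0$ span a dense subspace, by controllability. Hence $P=0$ or $P=I$, a contradiction.

## Conclusion

Under condition (3), every exactly controllable system with finitely many inputs can be reduced by feedback to a cascade of scalar moment problems, with an arbitrarily small loss of time. This covers the neutral systems with several delays proposed in [16]. The theorem presupposes exact controllability and does not supply a test for it. The feedback is obtained by compactness, may be complex-valued, and comes with no bound on its gain. We do not know whether $2\pi\max_jD^+(\Lambda_j)=T_*$ can always be attained.

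## References

1. M. F. Atiyah. Vector bundles over an elliptic curve. *Proc. London Math. Soc.* 7 (1957), 414–452.
2. S. A. Avdonin, S. A. Ivanov. *Families of Exponentials*. Cambridge University Press, 1995.
3. A. Barhoumi, V. Komornik, M. Mehrenberger. A vectorial Ingham–Beurling theorem. arXiv:0903.3361.
4. A. Beurling. *Collected Works*, Vol. 2: *Harmonic Analysis*. Birkhäuser, 1989.
5. A. Böttcher, Yu. I. Karlovich, I. M. Spitkovsky. *Convolution Operators and Factorization of Almost Periodic Matrix Functions*. Birkhäuser, 2002.
6. P. Brunovský. A classification of linear controllable systems. *Kybernetika* 6 (1970), 173–188.
7. Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti. Hautus–Yamamoto criteria for approximate and exact controllability of linear difference delay equations. *Discrete Contin. Dyn. Syst.* 43 (2023), 3306–3337.
8. L. A. Coburn, R. G. Douglas, D. G. Schaeffer, I. M. Singer. $C^*$-algebras of operators on a half-space II. Index theory. *Publ. Math. IHÉS* 40 (1971), 69–79.
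9. J.-M. Coron, H.-M. Nguyen. Optimal time for the controllability of linear hyperbolic systems in one-dimensional space. *SIAM J. Control Optim.* 57 (2019), 1127–1156.
10. S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* 44 (1996), 666–705.
11. P. A. Fuhrmann, J. C. Willems. Factorization indices at infinity for rational matrix functions. *Integral Equations Operator Theory* 2 (1979), 287–301.
12. B.-Z. Guo, G.-Q. Xu. Riesz bases and exact controllability of $C_0$-groups with one-dimensional input operators. *Systems Control Lett.* 52 (2004), 221–232.
13. B. Ya. Levin, I. V. Ostrovskii. On small perturbations of the set of zeros of functions of sine type. *Izv. Akad. Nauk SSSR Ser. Mat.* 43 (1979), 87–110.
14. N. K. Nikolski. *Treatise on the Shift Operator*. Springer, 1986.
15. R. Rabah, G. M. Sklyar. The analysis of exact controllability of neutral-type systems by the moment problem approach. *SIAM J. Control Optim.* 46 (2007), 2148–2181.
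16. R. Rabah, G. M. Sklyar, P. Yu. Barkhayev. On exact controllability of neutral type time-delay systems. arXiv:1511.03708; *Ukr. Mat. Zh.* 68 (2016), 800–815.
17. D. L. Russell. Canonical forms and spectral determination for a class of hyperbolic distributed parameter control systems. *J. Math. Anal. Appl.* 62 (1978), 186–225.
18. K. Seip. On the connection between exponential bases and certain related sequences in $L^2(-\pi,\pi)$. *J. Funct. Anal.* 130 (1995), 131–160.
19. O. Staffans. *Well-Posed Linear Systems*. Cambridge University Press, 2005.
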